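\documentclass[12pt,a4paper]{amsproc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\supp{\operatorname{supp}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[The location--scale cure model under informative censoring]
{The nonparametric location--scale mixture cure model under informative censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the nonparametric location--scale mixture cure model can be identified and estimated without independent censoring. The censoring time may have an arbitrary conditional distribution, and may depend on the rank of the lifetime and on cure status through unknown smooth functions. The cure rate, location, scale and error distribution are identified if, at a single covariate value, the cure rate and the level of censoring have linearly independent gradients. No exclusion restriction, large covariate support or parametric copula is needed. For single-index cure rates and analytic censoring, the condition is also necessary. If censoring is noninformative during an initial period, however short, we construct an estimator of the error distribution that is root-$n$ consistent with a Gaussian limit. The other three functions are then estimated at the optimal nonparametric rate. Without such a period, the information for the level of the cure rate can be zero.
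\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Patients seldom leave a follow--up study at random. Someone who feels well may stop attending the clinic, and someone whose condition is worsening may be moved to other care. This matters particularly when part of the population is cured, because an estimate of the cure rate amounts to a division of the censored subjects into cured and uncured. Tsiatis (1975) showed that, without further structure, the data say nothing about the dependence between survival and censoring. Nonparametric work on cure models has therefore taken this dependence to be absent or known.

We observe independent copies of $(X,Z,\delta)$, where $X$ is a $d$-dimensional covariate, $Z=Y\wedge C$ and $\delta=\1[Y\le C]$. The response $Y$ and the censoring variable $C$ may be thought of as logarithms of times. With probability $\pi(X)$ the subject is cured and $Y=\infty$. Otherwise $Y$ equals
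\begin{equation}\label{model}
Y_u=m(X)+s(X)\ve,
\end{equation}
where $\ve$ is independent of $X$ and has distribution function $F$. All of $\pi$, $m$, $s$ and $F$ are unknown. Chown, Heuchenne and Van Keilegom (2018) introduced this model. For a scalar covariate, and with $Y$ and $C$ independent given $X$, they obtained a root-$n$ consistent estimator of $F$. We ask whether the structure of the model can take the place of their independence assumption.

Earlier treatments of dependent censoring are of three kinds. The first takes the copula of $Y$ and $C$ as known, following Zheng and Klein (1995). Li et al.\ (2007) do so for a cure model, and Sujica and Van Keilegom (2018) for location--scale regression without cure. The second estimates the copula within a special family. Czado and Van Keilegom (2023) use a parametric copula and parametric margins, and Deresa and Van Keilegom (2024) allow a Cox model for the lifetime. Lo and Wilke (2022) leave the censoring margin free and use a parametric Archimedean copula. Tedesco (2026) identifies a nonparametric Archimedean copula from a covariate that affects only the censoring. For cure models with an unknown copula, the closest results are those of Delhelle and Van Keilegom (2025) and Delhelle et al.\ (2026), in which the copula and both margins are parametric.

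The third kind leaves the dependence nonparametric and imposes regression models on both $Y$ and $C$; see Heckman and Honor\'e (1989), Abbring and van den Berg (2003) and Lee and Lewbel (2013). The marginal law of $Y$ is then recovered from covariate effects with large support, or by analytic continuation in a frailty model. Shih et al.\ (2026) avoid such models, and identify ratios of covariate effects under an exclusion restriction.

We leave both the dependence and the censoring distribution nonparametric, and the covariates may range over an arbitrarily small open set. We also let cured subjects drop out by a mechanism of their own, so that the copula of $Y$ and $C$ may change with the covariates. To our knowledge, identifiability of a cure rate in this generality has not been established before.

What makes it possible is the variation of the cure rate. Moving the covariate along a level set of $\pi$ changes the amount of censoring but not the rank that a given error occupies among the lifetimes. This lets us follow the data through time at a fixed level of censoring. Moving across level sets rescales the ranks. Subjects with a low cure rate reach a given rank at a small error, where $F$ is already known, and so they disclose the dependence at that rank. Subjects with a higher cure rate reach the same rank at a larger error, and they then disclose a further piece of $F$. This resembles the transfer of tail information of Van Keilegom and Akritas (1999), except that what is transferred is the dependence. The argument needs two continuous covariates, and we show that one is in general not enough.

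Section \ref{estimates} contains the censoring model, the results on identifiability, the estimators and their large sample properties. Section \ref{applications} gives an exact criterion for single-index cure rates and treats a second form of dependence. The proofs are in Section \ref{appendix}.

\section{Identification and estimation of the model parameters}
\label{estimates}

Let $X$ have a positive density $g$ on an open convex set $\X\subset\R^d$, and write $p=1-\pi$. The conditional distribution function of $Y$ is
\begin{equation*}
Q(t\,|\,x)=p(x)F\Big(\frac{t-m(x)}{s(x)}\Big),\qquad t\in\R .
\end{equation*}
We write $q=\partial_tQ$ and set $Q(\infty\,|\,x)=p(x)$. The variable $W=Q(Y\,|\,X)$ is the conditional rank of the lifetime.

Let $G(\cdot\,|\,x)$, $x\in\X$, be unknown continuous distribution functions. We suppose that $C=G^{-1}(V\,|\,X)$ for a latent variable $V\in(0,1)$ with
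\begin{equation}\label{cens}
P(V>v\,|\,X,Y)=
\begin{cases}
\Phi_1(W,v), & Y<\infty,\\
\Phi_0(W,v), & Y=\infty,
\end{cases}
\end{equation}
where $\Phi_0$ and $\Phi_1$ are unknown and unrelated. In words, $V$ is independent of $X$ given the rank of the lifetime and the cure status. Since $G$ is free, so is the law of $C$ given $X$. Some invariance in $x$ is needed, since otherwise censored subjects could be reclassified separately at each covariate value.

Conditionally independent censoring is the case $\Phi_0=\Phi_1=1-v$. If $Y$ and $C$ are joined by a copula that is free of $x$, say the law of $(U,V)$, then \eqref{cens} holds with $\Phi_1(w,v)=P(V>v\,|\,U=w)$ and $\Phi_0(w,v)=P(V>v\,|\,U>w)$. If $\Phi_0$ and $\Phi_1$ are different functions of $v$ alone, then dropout depends on cure status only, and the copula varies with $\pi(x)$.

The data determine $M^j(t\,|\,x)=P(Z\le t,\delta=j\,|\,X=x)$, $j=0,1$, and $H=1-M^0-M^1$. With $Q$ and $G$ evaluated at $(t\,|\,x)$, conditioning on $Y$ gives
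\begin{equation}\label{obs}
M^1(dt\,|\,x)=\Phi_1(Q,G)\,Q(dt\,|\,x),\qquad
H(t\,|\,x)=\int_Q^{p}\Phi_1(w,G)\,dw+(1-p)\Phi_0(p,G).
\end{equation}

\subsection{Identifiability}
\label{ident}

Put $t(u,x)=m(x)+us(x)$ and $G^*(u,x)=G(t(u,x)\,|\,x)$. Let $\tau_F\le\infty$ be the upper endpoint of $F$, and let $\nabla$ be the gradient in $x$. \emph{Smooth} means $r$ times continuously differentiable, for a fixed $r\ge3$.

\begin{enumerate}[label=(A\arabic*)]
\item
\begin{itemize}
\item[(i)] The functions $p$, $m$, $s$ and $G$ are smooth, $s>0$, and $0<p_l\le p\le p_u<1$ for some constants $p_l$ and $p_u$.
\item[(ii)] $F$ is continuous, and on $(-\infty,\tau_F)$ it is smooth with a positive density.
\item[(iii)] Each $\Phi_j(w,\cdot)$ is continuous on $[0,1]$. For some $w_u\in(p_u,1)$, $\Phi_1$ is smooth on $(0,w_u]\times(0,1)$ and $\Phi_0$ is smooth on $[p_l,p_u]\times(0,1)$, with $\partial_v\Phi_j<0$.
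\end{itemize}
\item $\Phi_1$ is smooth on $[0,w_u]\times[0,1)$ and $\Phi_0$ is smooth on $[p_l,p_u]\times[0,1)$, with $\partial_v\Phi_j<0$.
\item $G^*(u,x)<1$ for all $u<\tau_F$ and $x\in\X$.
\item As $u\to-\infty$, either $F(u)=O(e^{-k|u|})$ for every $k$, or $\tau_F<\infty$ and $F(u)=O(|u|^{-k})$ for every $k$.
\end{enumerate}

Assumption (A2) holds for every copula with a smooth positive density on the closed unit square, such as the Frank and Plackett copulas, and for gamma frailty. It excludes dependence that degenerates at the start of follow--up, as the Gaussian copula does. It is not needed for the estimators below. Assumption (A3) is sufficient follow--up. Assumption (A4) holds for normal errors, and for logistic and extreme value errors truncated from above.

We call a model \emph{identified} if every model that satisfies (A1)--(A3) and gives the same law of $(X,Z,\delta)$ has the same $Q$. This determines $\pi$, and it determines $m$, $s$ and $F$ once the location and scale of $\ve$ are fixed. The decisive condition, at a point $(u,x)$, is
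\begin{equation}\label{rank}
\nabla\pi(x)\ \text{ and }\ \nabla G^*(u,x)\ \text{ are linearly independent.}\tag{R}
\end{equation}
It can hold even if $G(t\,|\,x)$ is free of $x$, since $m$ and $s$ also move $G^*$.

\begin{theorem}[{\sc identifiability under informative censoring}]\label{thmId}
Let (A1)--(A4) hold. Suppose there is one $x^*\in\X$ such that, for a dense set of $u<\tau_F$, either \eqref{rank} holds at $(u,x^*)$ or $G^*(u,x^*)=0$. Then the model is identified.
\end{theorem}

The next result treats the two basic ways in which \eqref{rank} can fail everywhere.

\begin{theorem}[{\sc necessity of the rank condition}]\label{thmNonId}
Let (A1)--(A4) hold with $r=\infty$, and suppose that either
\begin{itemize}
\item[(i)] $\pi$ is constant and $\inf_xG^*(u_1,x)>0$ for some $u_1<\tau_F$, or
\item[(ii)] $G^*(u,x)=\cG(u,p(x))$, where $\cG$ is smooth on $\R\times[p_l,p_u]$ and each $\cG(\cdot,p)$ is a distribution function with a positive density.
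\end{itemize}
Then, for every sufficiently small $\theta>0$, there is a model that satisfies (A1)--(A4), gives the same law of $(X,Z,\delta)$, and has cure rate $1-(1+\theta)p$.
\end{theorem}

\subsection{Construction of the estimators}
\label{construction}

Fix a probability density $\rho\in C_c^\infty(\X)$, and choose the location and scale of $\ve$ so that $\int\rho\log s=\int\rho\,m/s=0$. Put
\begin{equation*}
\bar p=\exp\int\rho\log p,\qquad y=\log(p/\bar p),\qquad L=\log(\bar pF).
\end{equation*}
Then $Q(t(u,x)\,|\,x)=\exp\{y(x)+L(u)\}$, $\bar p=\exp L(\infty)$ and $F=\exp\{L-L(\infty)\}$. We keep (A1) and replace (A2)--(A4) by the following assumptions.

\begin{enumerate}[label=(B\arabic*)]
\item There are known $t_-<t_0$ and some $v_0\in[0,1)$ such that $G(t_-\,|\,x)=0$ and $G(t_0\,|\,x)\le v_0$ for all $x$, and $\Phi_0(w,v)=\Phi_1(w,v)=1-v$ for $v\le v_0$.
\item For each $x$, the components of $D(t,x)=(Q,\,-tq,\,-q)^\top$ are linearly independent functions of $t\in(t_-,t_0)$.
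\item $\tau_F<\infty$. There is $u_0<\tau_F$ such that $t(u_0,x)\le t_0$ on $\supp\rho$ and, for each $u\in[u_0,\tau_F]$, \eqref{rank} holds at $(u,x)$ for some $x\in\X$.
\item The functions $g$, $M^0$ and $M^1$ are smooth, and $F$ is smooth on all of $\R$.
\end{enumerate}

Assumption (B1) says that $C$ is bounded below and that censoring up to $t_0$ is noninformative. The proportion of failures in this period may be arbitrarily small. If nobody is censored before $t_0$ we can take $v_0=0$, and (B1) does not restrict $\Phi_0$ or $\Phi_1$. Assumption (B2) fails only if $F$ is, on the corresponding interval, a multiple of an exponential or of a power of an affine function.

We express the parameters through $M^0$ and $M^1$ in two stages. By (B1) and \eqref{obs}, the formula behind the estimator of Beran (1981) is valid in the initial period:
\begin{equation}\label{beran}
Q(t\,|\,x)=1-H(t_-\,|\,x)\exp\Big\{-\int_{t_-}^t\frac{M^1(dt'\,|\,x)}{H(t'\,|\,x)}\Big\},\qquad t\le t_0 .
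\end{equation}
Differentiating the model gives $\nabla Q=Q\nabla y-tq\nabla\log s-qs\nabla(m/s)$. For fixed $x$ this is an exact linear regression on $D$. Hence the rows $\xi_1,\xi_2,\xi_3$ of
\begin{equation}\label{xi}
\xi(x)=\Sigma(x)^{-1}\int_{t_-}^{t_0}D\,(\nabla Q)^\top dt,\qquad
\Sigma(x)=\int_{t_-}^{t_0}DD^\top dt,
\end{equation}
are $\nabla y$, $\nabla\log s$ and $s\nabla(m/s)$. For a vector field $\xi_0$ put
\[
\I\xi_0(x)=\int\rho(x')\int_0^1\xi_0\big(x'+\lambda(x-x')\big)\cdot(x-x')\,d\lambda\,dx' .
\]
This is the regularized Poincar\'e operator (see Costabel and McIntosh, 2010), and $\I\nabla\phi=\phi-\int\rho\phi$. Therefore
\begin{equation}\label{stage1}
y=\I\xi_1,\quad s=\exp(\I\xi_2),\quad m=s\,\I(\xi_3/s),\quad
L(u)=\log\int\rho(x)e^{-y(x)}Q(t(u,x)\,|\,x)\,dx .
\end{equation}
The last formula can be used as long as $t(u,x)\le t_0$ on $\supp\rho$.

The second stage continues $L$ through the period of informative censoring. Put
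\[
h(u,x)=H(t(u,x)\,|\,x),\qquad h^1(u,x)=M^1(t(u,x)\,|\,x),\qquad \psi=\partial_uh^1 .
\]
A \emph{design} consists of a grid $c_0<\dots<c_{J+1}$ and, for each $j=1,\dots,J$, of
\begin{itemize}
\item two coordinates $i,i'$ of $x$, which define the bracket $\{\phi_1,\phi_2\}=\partial_i\phi_1\,\partial_{i'}\phi_2-\partial_{i'}\phi_1\,\partial_i\phi_2$;
\item a closed ball $U_j$ and a number $\varrho_j>0$ such that the closed $\varrho_j$-neighbourhood $O_j$ of $U_j$ lies in $\X$;
\item nonnegative, nonzero weight functions $\omega_j\in C_c^\infty(\operatorname{int}U_j)$ and $\zeta_j\in C_c^\infty(\R)$.
\end{itemize}
The design is \emph{admissible} if the following strict inequalities hold.
\begin{enumerate}[label=(D\arabic*)]
\item $t(c_1,x)<t_0$ on $\supp\rho$.
\item For each $j$, first, $(c_{j+1}-c_{j-1})\,|\partial_uh+\psi|\,|\nabla y|<\varrho_j\,|\{y,h\}|$ on $[c_{j-1},c_{j+1}]\times O_j$, and second, $L(c_{j-1})<w-y(x)<L(c_j)$ for $x\in U_j$ and $w\in\supp\zeta_j$.
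\item $\tau_F<c_{J+1}$.
\end{enumerate}

Suppose $L$ is known up to $c_j$. Define a vector field $b_j(u,x)$ and its flow $\chi_j$ by
\begin{equation}\label{flow}
b_j\cdot\nabla\phi=-(\partial_uh+\psi)\frac{\{y,\phi\}}{\{y,h\}}\ \text{ for all }\phi,\qquad
\partial_u\chi_j=b_j(u,\chi_j),\qquad \chi_j(c_j,x)=x\in U_j .
\end{equation}
We will see that the cure rate and the unobserved censoring level $G^*$ are constant along this flow. Put
\begin{equation}\label{nu}
\psi_j(u,x)=\psi\big(u,\chi_j(u,x)\big),\qquad
\nu_j(x)=\int_{c_{j-1}}^{c_j}\zeta_j\big(y(x)+L(u)\big)\psi_j(u,x)\,du .
\end{equation}
The function $\nu_j$ turns out to be a monotone function of the censoring level, so it tells us which subjects with different cure rates are censored alike. Finally put
\begin{gather}
A_j(u)=\int_{c_{j-1}}^u\!\int\omega_j\{y,\nu_j\}\,\psi_j\,dx\,du',\qquad
A_j^\circ(u)=\int_{c_{j-1}}^u\!\int\{\omega_j,\nu_j\}\,\psi_j\,dx\,du',\label{A}\\
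B_j^0=\frac{A_j(c_j)+\int_{c_{j-1}}^{c_j}A_j^\circ\,dL}{L(c_j)-L(c_{j-1})}.\label{B0}
\end{gather}

\begin{proposition}\label{propRep}
Let (A1) and (B1)--(B4) hold. Then admissible designs exist. For any of them and $j=1,\dots,J$,
\begin{equation}\label{step}
L(u)=L(c_j)+\int_{c_j}^u\frac{dA_j}{B_j^0-A_j^\circ},\qquad c_j\le u\le c_{j+1},
\end{equation}
and the denominator does not vanish.
\end{proposition}

None of these formulas involves $G$, $\Phi_0$ or $\Phi_1$. Let $K\in C_c^\infty(\R)$ have integral one and vanishing moments of orders $1,\dots,r-1$. Put $\bar K(t)=\int_{-\infty}^tK$ and, for a bandwidth $a_n$, $K_n(x)=a_n^{-d}\prod_{l=1}^dK(x_l/a_n)$. We estimate $M^j$ by $\hat M^j=\hat N^j/\hat g$, where
\[
\hat N^j(t,x)=\frac1n\sum_{i=1}^n\1[\delta_i=j]\,\bar K\Big(\frac{t-Z_i}{a_n}\Big)K_n(x-X_i),\qquad
\hat g(x)=\frac1n\sum_{i=1}^nK_n(x-X_i).
\]
Substitute $\hat M^0$ and $\hat M^1$ in \eqref{beran}--\eqref{step}, using \eqref{stage1} for $u\le c_1$, and mark the results with hats. They are well defined with probability tending to one. Extend $\hat L$ as a constant beyond $c_{J+1}$. Our estimator of the error distribution is
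\[
\hat{\mathbb F}(u)=\exp\{\hat L(u)-\hat L(\infty)\}.
\]

The bandwidth $a_n$ is chosen to suit $\hat{\mathbb F}$. For the other functions we add one Gauss--Newton step. Let $\check Q$ be the estimator of \eqref{beran} with bandwidth $(n^{-1}\log n)^{1/(2r+d)}$, and put
\begin{gather*}
\Delta(x)=\hat\Sigma^{-1}\int_{t_-}^{t_0}\hat D\,\Big[\check Q-\exp\Big\{\hat y+\hat L\Big(\frac{t-\hat m}{\hat s}\Big)\Big\}\Big]dt,\\
\check\pi=1-\exp\{\hat y+\Delta_1+\hat L(\infty)\},\qquad
\check s=\hat s\,e^{\Delta_2},\qquad
\check m=\hat m+\Delta_3+\hat m\Delta_2 .
\end{gather*}

\subsection{Asymptotic results on the estimators}
\label{asymptotics}

\begin{theorem}[{\sc weak convergence of $n^{1/2}\{\hat{\mathbb F}-F\}$}]\label{thmF}
Let (A1) and (B1)--(B4) hold with $d+9\le r<\infty$. Use an admissible design and $a_n=n^{-\alpha}$, where $1/(2r)<\alpha<1/(2d+16)$. For every $u_-\in\R$ there are uniformly bounded mean zero functions $\ell_u$, not depending on $K$ or $\alpha$, such that
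\[
\sup_{u_-\le u\le\infty}\Big|\hat L(u)-L(u)-\frac1n\sum_{i=1}^n\ell_u(X_i,Z_i,\delta_i)\Big|=o_P(n^{-1/2}).
\]
The process $\{n^{1/2}(\hat{\mathbb F}(u)-F(u)):u\ge u_-\}$ converges weakly, in the supremum norm, to a mean zero Gaussian process with covariance function
\[
F(u)F(u')\,E[(\ell_u-\ell_\infty)(\ell_{u'}-\ell_\infty)].
\]
Also, $n^{1/2}\{\exp\hat L(\infty)-\bar p\}$ is asymptotically normal with mean zero.
\end{theorem}

\begin{theorem}[{\sc rates for the cure rate, location and scale}]\label{thmRates}
Under the conditions of Theorem \ref{thmF}, for every compact $\X_0\subset\X$,
\[
\sup_{\X_0}\big\{|\check\pi-\pi|+|\check m-m|+|\check s-s|\big\}=O_P\big((n^{-1}\log n)^{r/(2r+d)}\big).
\]
\end{theorem}

This is the optimal uniform rate for a regression function with $r$ derivatives (Stone, 1982). Thus $\pi$ is estimated at the rate that would be available if every subject's cure status were observed. We have not tried to minimize the smoothness requirement, and we make no claim of efficiency.

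\begin{remark}[{\sc choosing the design from the data}]\label{remDesign}
Consider the designs whose grids, balls and radii are rational and whose weights are rational translates and dilates of fixed bump functions. List them in a sequence in which each occurs infinitely often. Attach to the terms independent uniform thresholds in $(0,1)$, drawn independently of the data. Select the first term for which the estimated versions of all inequalities in (D1)--(D3) hold with a margin above its threshold. In (D3), replace $\tau_F$ by the largest residual $\{Z_i-\hat m(X_i)\}/\hat s(X_i)$ with $\delta_i=1$ and $X_i\in U_J$. For almost every sequence of thresholds, one fixed admissible design is selected with probability tending to one, so Theorems \ref{thmF} and \ref{thmRates} still apply.
\end{remark}

Theorem \ref{thmId} needs no noninformative period. For root-$n$ inference, however, (B1) cannot simply be replaced by (A2)--(A4).

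\begin{proposition}\label{propInfo}
Let (A1)--(A4) hold with $\Phi_0=\Phi_1=1-v$ and $Q\le c\,G$ for a constant $c$. In the class of models satisfying (A1)--(A4), no root-$n$ consistent estimator of $\bar p$ is regular at this model.
\end{proposition}

\section{Applications of the main results}
\label{applications}

\subsection{Single-index cure rates}

For the cure rates most used in practice, including the logistic ones, Theorems \ref{thmId} and \ref{thmNonId} combine into an exact criterion. The special forms below are assumed only of the true model. The competing models remain nonparametric.

\begin{corollary}\label{cor}
Let $\X$ be bounded, and let (A1)--(A4) hold with $r=\infty$ on a neighbourhood of its closure. Suppose that $p(x)=\Lambda(\beta^\top x)$ with $\Lambda$ smooth and $\Lambda'>0$, and that $G$ is real analytic with $\partial_tG>0$. Then the model is identified if and only if \eqref{rank} holds at some point of $\R\times\X$.
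\end{corollary}

For example, let $m(x)=\beta_m^\top x$, $s=1$ and $G(t\,|\,x)=G_0(t-\beta_C^\top x)$. Whatever $\Phi_0$ and $\Phi_1$ are, the model is identified exactly when $\beta$ and $\beta_m-\beta_C$ are linearly independent. For $d=1$, no model in Corollary \ref{cor} is identified. With a scalar covariate, then, the independence assumption of Chown et al.\ (2018) cannot in general be weakened to \eqref{cens}.

A similar example meets the conditions of Theorem \ref{thmF}. Let $\beta$ and $\beta_m$ be linearly independent and $\beta_C=0$. Let $G_0$ be smooth, zero up to $t_0$, and with a positive derivative afterwards. Let $F$ be smooth on $\R$ with $\tau_F<\infty$, and proportional to the normal distribution function up to a point beyond $\sup_x\{t_0-m(x)\}$. Then (B1) and (B2) hold. Assumption (B3) holds with $u_0=t_0-\max_{\supp\rho}m$, at any $x$ where $m$ exceeds this maximum. Assumption (B4) holds for smooth $g$ and all $\Phi_0,\Phi_1$ satisfying (A2). The dependence of censoring on the lifetime and on cure may thus be arbitrarily strong.

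\subsection{Dependence through the error}

One might prefer to let censoring depend on the error $\ve$ instead of the rank $W$:
\begin{equation}\label{cens2}
P(V>v\,|\,X,Y)=\Phi_1(F(\ve),v)\,\1[Y<\infty]+\Phi_0(v)\,\1[Y=\infty].
\end{equation}
The cure rate no longer rescales the first argument of $\Phi_1$, so our continuation of $F$ is not available. The cure rate itself can still be recovered.

\begin{proposition}\label{propErr}
Consider the models \eqref{cens2} that satisfy (A1)(i)--(ii) and (A4), with $\tau_F<\infty$, $G^*(\tau_F,\cdot)<1$, and $\Phi_1$ and $\Phi_0$ continuous on $[0,1]^2$ and $[0,1]$ and strictly decreasing in $v$. Suppose there are $x,x'\in\X$ with $G^*(\tau_F,x)=G^*(\tau_F,x')$ and $\pi(x)\ne\pi(x')$. Then, within this class, the law of $(X,Z,\delta)$ determines $\pi$ on all of $\X$, and determines $m$ and $s$ up to the location and scale of $\ve$.
\end{proposition}

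\section{Appendix}
\label{appendix}

We begin with identifiability. Tildes mark a second model with the same law of $(X,Z,\delta)$. By continuity, the two models have the same $M^0$ and $M^1$ at every $x$. The first lemma uses the earliest failures, an idea due to Heckman and Honor\'e (1989).

\begin{lemma}\label{lemEarly}
Let both models satisfy (A1)--(A3), and let the first satisfy (A4). Then $\tilde q/q\to1$ as $t\to-\infty$. After an affine change of $\tilde\ve$, we have $\tilde m=m$, $\tilde s=s$, $\tau_{\tilde F}=\tau_F$ and $\tilde p=cp$ for a constant $c$.
\end{lemma}

\begin{proof}
By \eqref{obs}, (A2) and (A3), $\partial_tM^1/q$ is positive for $t<t(\tau_F,x)$ and tends to $\Phi_1(0,0)=1$ as $t\to-\infty$. So $t(\tau_F,x)$ is the upper endpoint of $M^1(\cdot\,|\,x)$ and is common to the two models, and $\tilde q/q$ and $\tilde Q/Q$ tend to one.

Fix $x_0$ and normalize $\tilde\ve$ so that $\tilde m(x_0)=m(x_0)$ and $\tilde s(x_0)=s(x_0)$. Then $\tau_{\tilde F}=\tau_F$ and $c\tilde F/F\to1$ at $-\infty$, where $c=\tilde p(x_0)/p(x_0)$. For any other $x$, the increasing affine map $T(u)=\{t(u,x)-\tilde m(x)\}/\tilde s(x)$ fixes $\tau_F$, and
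\[
F(Tu)/F(u)\to cp(x)/\tilde p(x)\in(0,\infty),\qquad u\to-\infty .
\]
Suppose $T$ is not the identity. Replacing $T$ by $T^{-1}$ if necessary, we may assume that it has slope $\lambda>1$ or is a translation to the left. For a sufficiently negative $u_1$ and some $\epsilon>0$ we then have $F(T^ku_1)\ge\epsilon^kF(u_1)$ for all $k$. In the first case $|T^ku_1|$ is of order $\lambda^k$, which contradicts both alternatives in (A4). In the second case $\tau_F=\infty$ and $|T^ku_1|$ is of order $k$, which again contradicts (A4). Hence $T$ is the identity and $\tilde p(x)=cp(x)$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmId}}]
Normalize as in Lemma \ref{lemEarly}, and put $\kappa=c\tilde F\circ F^{-1}$ on $(0,1)$. With $z=F(u)$ we have $Q=pz$ and $\tilde Q=p\kappa(z)$. The function $\kappa$ is $C^3$, with $\kappa'>0$, $\kappa(0+)=0$ and $\kappa'(0+)=1$. We must show that $\kappa(z)=z$. Write $\Phi=\Phi_1$, denote partial derivatives by subscripts, and put
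\[
\vartheta(z)=\frac{\kappa(z)}{\kappa'(z)}-z,\qquad \Theta=\frac{\Phi}{\Phi_v},\qquad \Upsilon=\frac{\Phi_w}{\Phi_v}.
\]
We claim that, for all $z\in(0,1)$,
\begin{equation}\label{ode}
\Theta\,\vartheta''+p(\Theta_w+\Upsilon)\,\vartheta'+p^2\Upsilon_w\,\vartheta=0,
\end{equation}
where $p=p(x^*)$ and the coefficients are evaluated at $(pz,G^*(F^{-1}(z),x^*))$. By continuity it is enough to prove this at $z=F(u)$ for $u$ in the given dense set.

In either model, $M^0(t\,|\,x)>0$ if and only if $G(t\,|\,x)>0$, because $M^0\ge\pi\{1-\Phi_0(p,G)\}$. So if $G^*(u,x^*)=0$, then $\tilde Q=M^1=Q$ at $x^*$ up to time $t(u,x^*)$. Thus $\vartheta$ vanishes on $(0,z]$ and \eqref{ode} holds.

Now let \eqref{rank} hold at $(u,x^*)$. Near this point $G^*$ lies in $(0,1)$, since its gradient is not zero. So does $\tilde G^*$, by the last paragraph and (A3). The map $(u,x)\mapsto(z,p,v)=(F(u),p(x),G^*(u,x))$ has rank three, so its image contains an open box around the image of $(u,x^*)$. On this box we treat $z$, $p$ and $v$ as independent variables. Equality of $H$ and of $M^1$ in the two models means that $\tilde v=\tilde G^*(u,x)$ satisfies
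\begin{gather}
\int_{pz}^p\Phi(w,v)\,dw+(1-p)\Phi_0(p,v)
=\int_{p\kappa(z)}^{cp}\tilde\Phi_1(w,\tilde v)\,dw+(1-cp)\tilde\Phi_0(cp,\tilde v),\label{eqH}\\
\Phi(pz,v)/\kappa'(z)=\tilde\Phi_1\big(p\kappa(z),\tilde v\big).\label{eqM}
\end{gather}
The two sides of \eqref{eqH} have negative derivatives in $v$ and in $\tilde v$, respectively. Hence $\tilde v=\gamma(z,p,v)$ for a smooth function $\gamma$ with $\gamma_v>0$. Differentiate \eqref{eqH} in $z$. The terms from the lower limits of integration cancel by \eqref{eqM}, which leaves $\gamma_z=0$.

The vector field
\[
\frac{\kappa}{\kappa'}\,\partial_z-p\,\partial_p+\frac{p\gamma_p}{\gamma_v}\,\partial_v
\]
therefore annihilates both $p\kappa(z)$ and $\gamma$, and so it annihilates the left side of \eqref{eqM}. Since $\vartheta'=-\kappa\kappa''/\kappa'^2$, this says that
\[
\vartheta'(z)\,\Theta(pz,v)+p\,\vartheta(z)\,\Upsilon(pz,v)=-p\gamma_p/\gamma_v .
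\]
The right side is free of $z$. Differentiating in $z$ gives \eqref{ode}.

By (A2) and (A3), the coefficients of \eqref{ode} are continuous on $[0,1)$ and $\Theta$ does not vanish there. So $\vartheta$ extends to a solution on $[0,1)$. As $z\downarrow0$ we have $\vartheta(z)/z=\kappa/(z\kappa')-1\to0$, whence $\vartheta(0)=\vartheta'(0)=0$. Uniqueness for linear equations gives $\vartheta\equiv0$. Thus $\kappa$ is a multiple of $z$, and $\kappa'(0+)=1$ gives $\kappa(z)=z$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmNonId}}]
By a step on $[a,b]$ we mean a nondecreasing $C^\infty$ function that is zero up to $a$ and one from $b$ on. In both constructions $m$ and $s$ are unchanged and $\tilde p=(1+\theta)p$. Also, $\tilde F$ is proportional to $F$ in the left tail, so (A4) is preserved.

(i) Let $S_1$ be a step on $[w_1,w_2]$, where $w_1=pF(u_1)<w_2<p$. Let $S_2$ be a step on $[v_2/2,v_2]$, where $v_2=\inf_xG^*(u_1,x)$. Put $\kappa(w)=w+\theta pS_1(w)$, $\tilde Q=\kappa(Q)$ and $\tilde G=G$. Since $p$ is constant, $\tilde Q$ is of location--scale cure form. Define
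\begin{align*}
\kappa'(w)\,\tilde\Phi_1(\kappa(w),v)&=\Phi_1(w,v)\big[1+\{1-S_2(v)\}\{\kappa'(w)-1\}\big],\\
(1-\tilde p)\,\tilde\Phi_0(\tilde p,v)&=(1-p)\Phi_0(p,v)-\{1-S_2(v)\}\int_0^p\{\kappa'(w)-1\}\Phi_1(w,v)\,dw .
\end{align*}
Both new functions equal one at $v=0$. For $v\ge v_2$ they are multiples of the old ones by positive factors free of $v$. On the compact range $v\le v_2$ they tend to the old ones in $C^1$ as $\theta\to0$. So (A1)--(A3) hold for small $\theta$. At every $(t,x)$, either $S_2(G)=1$ or $Q<w_1$. In both cases, substitution in \eqref{obs} shows that $M^1$ and $H$ are unchanged.

(ii) Choose $u_2<\tau_F$, then $0<v_1<v_2<\min_p\cG(u_2,p)$, and then $u_1<u_2$ with $\max_p\cG(u_1,p)<v_1$. The last choice is possible by Dini's theorem. Let $S_1$ and $S_2$ be steps on $[u_1,u_2]$ and $[v_1,v_2]$. By \eqref{obs}, we may regard $Q$ and $H$ as functions of $(u,p)$. Put
\[
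\tilde Q=\{1+\theta S_1(u)\}Q,\qquad
\tilde\Phi_1(w,v)=\frac1{1+\theta S_2(v)}\,\Phi_1\Big(\frac{w}{1+\theta S_2(v)},v\Big).
\]
As in (i), $\tilde\Phi_1$ meets (A1) and (A2) for small $\theta$. Consider the equation
\begin{equation}\label{newG}
\tilde\Phi_1(\tilde Q,\tilde\cG)\,\partial_u\tilde Q=\Phi_1(Q,\cG)\,\partial_uQ .
\end{equation}
It is solved by $\tilde\cG=\cG$ when $u\notin(u_1,u_2)$, and for all $u$ when $\theta=0$. Let $u$ range over a compact neighbourhood of $[u_1,u_2]$ lying below $\tau_F$. There the implicit function theorem gives, for small $\theta$, a solution that is smooth in $(\theta,u,p)$, and it is unique because $\partial_v\tilde\Phi_1<0$. We thus obtain a smooth $\tilde\cG$ with $\partial_u\tilde\cG>0$ that agrees with $\cG$ outside $(u_1,u_2)$. Put $\tilde G^*(u,x)=\tilde\cG(u,p(x))$, and define $\tilde\Phi_0$ by
\begin{equation}\label{newPhi}
(1-\tilde p)\,\tilde\Phi_0(\tilde p,v)=H(u,p)-\int_{\tilde Q}^{\tilde p}\tilde\Phi_1(w,v)\,dw,\qquad v=\tilde\cG(u,p).
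\end{equation}

For $u\ge u_2$ the right side is $(1-p)\Phi_0(p,v)$. For $u\le u_1$ it is $(1-p)\Phi_0(p,v)-\int_p^{\tilde p}\Phi_1(w,v)\,dw$, which is smooth up to $v=0$ and equals $1-\tilde p$ there. On this range and on the compact range between the two, it is smooth jointly with $\theta$ and reduces to $(1-p)\Phi_0$ at $\theta=0$. Hence $\partial_v\tilde\Phi_0<0$ for small $\theta$, and (A1)--(A3) hold. Equations \eqref{newG} and \eqref{newPhi} say that $M^1$ and $H$ are unchanged.
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propRep}}]
By \eqref{obs}, $h=\cH(u,y,G^*)$ for a function $\cH(u,y,v)$ that is smooth for $0<v<1$, with $\cH_u=-\psi$ and $\cH_v<0$. Therefore, wherever $0<G^*<1$,
\begin{equation}\label{chain}
\partial_uh+\psi=\cH_v\,\partial_uG^*,\qquad \{y,h\}=\cH_v\,\{y,G^*\}.
\end{equation}

We first construct a design. By (B3) and \eqref{chain}, for each $u\in[u_0,\tau_F]$ there are a bracket, an open interval around $u$ and a closed ball in $\X$ such that $\{y,h\}$ is bounded away from zero on the product of the interval and the ball. Finitely many of these intervals cover $[u_0,\tau_F]$. Take a grid with $c_1<u_0<c_2$ and $c_J<\tau_F<c_{J+1}$, so that (D1) and (D3) hold. If the grid is fine enough, each $[c_{j-1},c_{j+1}]$ lies in one of the intervals. The first part of (D2) then holds, again for a fine enough grid, with $\varrho_j$ half the radius of the associated ball and $U_j$ any small concentric ball. Shrink $U_j$ until the oscillation of $y$ on it is less than $L(c_j)-L(c_{j-1})$, which is positive. Then a suitable $\zeta_j$ exists.

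Now take any admissible design, fix $j$, and work on $[c_{j-1},c_{j+1}]\times O_j$, where $\{y,h\}\ne0$. At a point with $G^*=1$, the function $h$ attains its minimum, zero. At a point with $G^*=0$, the function $h+e^{y+L}$ attains its maximum, one. Either would force $\{y,h\}=0$. Hence $0<G^*<1$ and \eqref{chain} applies. It gives $\partial_uG^*+b_j\cdot\nabla G^*=0$, and clearly $b_j\cdot\nabla y=0$. By (D2) the flow stays in the interior of $O_j$, so $y$ and $G^*$ are constant along it. With $v(x)=G^*(c_j,x)$ and $\Psi(w,v)=e^w\Phi_1(e^w,v)$, the first formula in \eqref{obs} becomes
\begin{equation}\label{frozen}
\psi_j(u,x)=L'(u)\,\Psi\big(y(x)+L(u),v(x)\big).
\end{equation}
By the second part of (D2), $\nu_j(x)=\int\zeta_j(w)\Psi(w,v(x))\,dw$. This is a function of $v(x)$ with a negative derivative. Hence $\{v,\nu_j\}=0$, and $\{y,\nu_j\}$ is nonzero and of one sign on $U_j$.

Write $\Psi_u(x)=\Psi(y(x)+L(u),v(x))$ and $B(u)=\int\omega_j\{y,\nu_j\}\Psi_u\,dx$. Then $B\ne0$, and $dA_j=B\,dL$ by \eqref{frozen}. Moreover, $\{\Psi_u,\nu_j\}=(\partial_w\Psi)\{y,\nu_j\}$, and $\int\{\omega_j\Psi_u,\nu_j\}\,dx=0$ because $\omega_j$ has compact support. Thus
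\[
B'=L'\int\omega_j\{\Psi_u,\nu_j\}\,dx=-L'\int\Psi_u\{\omega_j,\nu_j\}\,dx=-(A_j^\circ)' .
\]
So $B=B(c_{j-1})-A_j^\circ$. Integrating $dA_j=B\,dL$ over $[c_{j-1},c_j]$ shows that $B(c_{j-1})=B_j^0$, and \eqref{step} follows.
\end{proof}

We turn to the asymptotics. Root-$n$ estimation by averaging identities between derivatives of kernel estimators follows Horowitz (1996), and the method of linearization follows Newey (1994). Write $\|\cdot\|_k$ for the $C^k$ norm on the compact set under consideration, and put
\[
\eta^j=(\hat N^j-M^j\hat g)/g,\qquad
\epsilon_n=a_n^{r-4}+\{\log n/(na_n^{d+8})\}^{1/2}.
\]
The conditions on $r$ and $\alpha$ give $\epsilon_n^2=o(n^{-1/2})$ and $a_n^r=o(n^{-1/2})$. The conditions of Theorem \ref{thmF} are assumed in the next four lemmas.

\begin{lemma}\label{lemKernel}
On compact subsets of $\R\times\X$,
\[
\|\eta^j\|_4=O_P(\epsilon_n),\qquad \|\hat M^j-M^j-\eta^j\|_4=O_P(\epsilon_n^2),\qquad \|E\eta^j\|_0=O(a_n^r).
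\]
\end{lemma}

\begin{proof}
The means of $\hat N^j$ and $\hat g$ are convolutions of $gM^j$ and $g$ with a kernel of order $r$. So a derivative of order $k\le4$ has bias $O(a_n^{r-k})$. Its summands are bounded by a multiple of $a_n^{-d-k}$, are nonzero with probability $O(a_n^d)$, and have Lipschitz constants polynomial in $n$. Bernstein's inequality on a grid of polynomial size gives
\begin{equation}\label{kernelrate}
\|\hat N^j-gM^j\|_k+\|\hat g-g\|_k=O_P\big(a_n^{r-k}+\{\log n/(na_n^{d+2k})\}^{1/2}\big).
\end{equation}
The assertions follow, since $\hat M^j-M^j=\eta^jg/\hat g$.
\end{proof}

Let $u$ range over a compact interval. By an \emph{average} of functions $w(t,x)$ we mean a finite sum of processes
\begin{equation}\label{average}
u\mapsto\int_{[0,1]^k}\int\phi(u,\lambda,x)\,w\big(\sigma(u,\lambda,x),x\big)\,dx\,d\lambda,\qquad k\ge0 .
\end{equation}
Here $\phi$ and $\sigma$ are nonrandom $C^1$ functions that do not depend on $n$, and $\phi$ vanishes for $x$ outside a compact subset of $\X$. Averages are preserved by evaluation at a fixed $u$, by multiplication with $C^1$ functions of $u$, and by indefinite integration in $u$. The next lemma uses the argument for smoothed empirical processes of van der Vaart (1994).

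\begin{lemma}\label{lemAverage}
An average of $\eta^0$ and $\eta^1$ equals $n^{-1}\sum_i\ell_u(X_i,Z_i,\delta_i)+o_P(n^{-1/2})$, uniformly in $u$. Here $\{\ell_u\}$ is a uniformly bounded Donsker class of mean zero functions that does not depend on $K$ or $a_n$.
\end{lemma}

\begin{proof}
Consider one term \eqref{average} with $w=\eta^j$. Put
\[
f_{u,\lambda}(x,z,\delta)=\frac{\phi(u,\lambda,x)}{g(x)}\Big(\1[z\le\sigma(u,\lambda,x),\,\delta=j]-M^j(\sigma(u,\lambda,x)\,|\,x)\Big),
\]
which has mean zero. For $e=(e',e_0)\in\R^d\times\R$ put $f_{u,\lambda,e}(x,z,\delta)=f_{u,\lambda}(x+e',z+e_0,\delta)$. Let $\mathbb P_n$ be the empirical measure and $\mathbf K$ the product kernel on $\R^{d+1}$. A change of variables shows that the term equals $\iint\mathbb P_nf_{u,\lambda,a_ne}\,\mathbf K(e)\,de\,d\lambda$. Its mean is $O(a_n^r)$ by Lemma \ref{lemKernel}.

Restrict $e$ to a small ball. Suppose $(u,\lambda,e)$ moves by at most $\epsilon$ from a given value. Then, for a constant $c$, the function $f_{u,\lambda,e}$ changes by at most $c\epsilon$, except on a set where $x$ is in a fixed compact set and $|z+e_0-\sigma(u,\lambda,x+e')|\le c\epsilon$. This set has probability $O(\epsilon)$ by (B4). So the class is uniformly bounded, is uniformly continuous in $L_2(P)$ as a function of its parameters, and has polynomial bracketing numbers. It is therefore Donsker (van der Vaart, 1998, Theorem 19.5). Asymptotic equicontinuity gives $(\mathbb P_n-P)(f_{u,\lambda,a_ne}-f_{u,\lambda})=o_P(n^{-1/2})$, uniformly in $u$, $\lambda$ and $e\in\supp\mathbf K$. This proves the expansion with $\ell_u=\int f_{u,\lambda}\,d\lambda$. Integrating the brackets over $\lambda$ shows that $\{\ell_u\}$ is Donsker too.
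\end{proof}

Each quantity $w$ in \eqref{beran}--\eqref{step} is a functional of $(M^0,M^1)$. Let $\dot w$ be its derivative in the direction $(\eta^0,\eta^1)$. We say that $\hat w$ \emph{expands in $C^k$} if $\|\dot w\|_k=O_P(\epsilon_n)$ and $\|\hat w-w-\dot w\|_k=O_P(\epsilon_n^2)$. We may assume $u_-\le c_0$, and we call $[u_-,c_1],[c_1,c_2],\dots,[c_J,c_{J+1}]$ the \emph{cells}.

\begin{lemma}\label{lemExpand}
On compact sets, $\hat Q$ expands in $C^4$ for $t\le t_0$, and $\hat y$, $\hat m$, $\hat s$, $\hat h$ and $\hat h^1$ expand in $C^3$. On each cell, $\hat L$ expands in $C^1$.
\end{lemma}

\begin{proof}
Let $x$ range over a compact convex subset of $\X$ whose interior contains $\supp\rho$ and all $O_j$. We use four rules.

(a) Expansion in $C^k$ is preserved by $C^\infty$ pointwise operations, including division by a function bounded away from zero. It is also preserved by integration over a variable and by $\I$. Differentiation lowers $k$ by one.

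(b) The bilinear map $(w_1,w_2)\mapsto\int_{t_-}^tw_1\,\partial_tw_2\,dt'$ is bounded from $C^4\times C^4$ to $C^4$. Indeed, the only term with five derivatives on one factor is $\int w_1\,\partial_t\partial_x^4w_2$, and it can be integrated by parts.

(c) Suppose $\hat w_1$ expands in $C^{k+1}$, $w_1\in C^{k+2}$, and $\hat w_2$ expands in $C^k$. Then $\hat w_1\circ\hat w_2$ expands in $C^k$, with linear term $\dot w_1\circ w_2+(w_1'\circ w_2)\dot w_2$. To see this, apply Taylor's formula to $w_1\circ\hat w_2$, and note that
\[
\|(\hat w_1-w_1)\circ\hat w_2-(\hat w_1-w_1)\circ w_2\|_k=O_P\big(\|\hat w_1-w_1\|_{k+1}\|\hat w_2-w_2\|_k\big).
\]

(d) If $\hat b_j$ expands in $C^2$, then $\hat\chi_j$ expands in $C^1$. Indeed, the flow and its Jacobian matrix $\mathcal J$ jointly solve an ordinary differential equation whose right side is $C^2$ and has an estimate that expands in $C^1$. Gronwall's inequality shows first that the two solutions differ by $O_P(\epsilon_n)$. With (c) for $k=0$, it then shows that this difference is within $O_P(\epsilon_n^2)$ of the solution of the linearized equation. The derivative in $u$ expands by the equation itself. The linear term is
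\begin{equation}\label{duhamel}
\dot\chi_j(u,x)=\int_{c_j}^u\mathcal J(u,x)\,\mathcal J(u',x)^{-1}\,\dot b_j\big(u',\chi_j(u',x)\big)\,du' .
\end{equation}

By Lemma \ref{lemKernel}, $\hat M^j$ expands in $C^4$. So does $\hat Q$, by (a) and (b), since $H\ge(1-v_0)(1-p_u)$ for $t\le t_0$. By (B2) and (a), $\hat\xi$, $\hat y$, $\hat m$ and $\hat s$ expand in $C^3$. By (c), so do $\hat h$ and $\hat h^1$, and in view of (D1) so does $\hat L$ on the first cell. Then $\hat\psi$ and, by (D2), $\hat b_j$ expand in $C^2$. Hence $\hat\chi_j$ and $\hat\psi_j$ expand in $C^1$.

Suppose $\hat L$ expands in $C^1$ on $[c_{j-1},c_j]$. By (a), $\hat\nu_j$ expands in $C^1$. The inner integrals in \eqref{A} then expand in $C^0$, so $\hat A_j$ and $\hat A_j^\circ$ expand in $C^1$. The denominators in \eqref{B0} and \eqref{step} do not vanish. So $\hat L$ expands in $C^1$ on $[c_j,c_{j+1}]$, which completes the induction.
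\end{proof}

The linear term $\dot L$ contains derivatives of $\eta^0$ and $\eta^1$, which converge slowly. The estimator was built so that all of them can be removed by partial integration.

\begin{lemma}\label{lemLinear}
On each cell, $\dot L$ is an average of $\eta^0$ and $\eta^1$.
\end{lemma}

\begin{proof}
All coefficients below are built from true quantities and are $C^{r-2}$. No term undergoes more than four partial integrations, so the weights remain $C^1$. A \emph{test function} is a weight of this kind with compact support in $x$. It may depend on further parameters.

\emph{Step 1.} Differentiating \eqref{beran} and integrating by parts gives, with $\dot H=-\eta^0-\eta^1$,
\[
\frac{\dot Q(t)}{1-Q(t)}=\frac{\eta^1(t)}{H(t)}+\frac{\eta^0(t_-)}{H(t_-)}
+\int_{t_-}^t\frac{\eta^1\,\partial_tH-\dot H\,\partial_tM^1}{H^2}\,dt' .
\]
So an average of $\dot Q$ is an average of $\eta^0$ and $\eta^1$.

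\emph{Step 2.} By \eqref{xi}, $\dot\xi(x)$ is an integral over $[t_-,t_0]$ of a linear combination of $\dot Q$, $\partial_t\dot Q$ and $\nabla\dot Q$. Its integral against a test function is an average of $\dot Q$, by partial integration in $t$ or in $x$. Next,
\[
\dot y=\I\dot\xi_1,\qquad \dot s=s\,\I\dot\xi_2,\qquad
\dot m=m\dot s/s+s\,\I(\dot\xi_3/s-\xi_3\dot s/s^2).
\]
A change of variables with unit Jacobian shows that $\int\phi\,\I\xi_0=\int\xi_0\cdot\I^*\phi$, where
\[
\I^*\phi(x)=\int_0^1\!\int_{\R^d}e\,\rho(x-\lambda e)\,\phi\big(x+(1-\lambda)e\big)\,de\,d\lambda .
\]
This function is as smooth as $\phi$, and it is supported in the convex hull of $\supp\rho\cup\supp\phi$. Hence integrals of $\dot y$, $\dot m$ and $\dot s$ against test functions are averages of $\eta^0$ and $\eta^1$.

\emph{Step 3.} We have $\dot h(u,x)=\dot H(t(u,x),x)+(\partial_tH)(\dot m+u\dot s)$, and similarly for $h^1$ and for $Q(t(u,x)\,|\,x)$. By Steps 1 and 2, the integrals in $x$ of these linear terms against test functions are averages of $\eta^0$ and $\eta^1$. This proves the lemma on the first cell.

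Now $\dot\psi$ and $\dot b_j$ are linear combinations of first derivatives of $\dot h$, $\dot h^1$ and $\dot y$. Integrate either of them against a test function, over $x$ and over an interval of values of $u$ whose endpoints may be parameters. One partial integration removes the derivative. In $x$ it leaves no boundary term, and in $u$ it leaves boundary terms of the kind just treated. So such double integrals are averages of $\eta^0$ and $\eta^1$.

\emph{Step 4.} The same holds for double integrals of
\[
\dot\psi_j=\dot\psi(u,\chi_j)+\nabla\psi(u,\chi_j)\cdot\dot\chi_j
\]
against test functions supported in the interior of $U_j$. In the first term, change variables by the diffeomorphism $\chi_j(u,\cdot)$. In the second, insert \eqref{duhamel}, treat $u$ as a parameter and change variables by $\chi_j(u',\cdot)$. Test functions are carried to test functions, and Step 3 applies.

\emph{Step 5.} Suppose $\dot L$ is an average on $[c_{j-1},c_j]$. From \eqref{nu},
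\[
\dot\nu_j=\int_{c_{j-1}}^{c_j}\big\{\zeta_j'(y+L)\,(\dot y+\dot L)\,\psi_j+\zeta_j(y+L)\,\dot\psi_j\big\}\,du .
\]
By Steps 2 and 4, its integrals against test functions are averages. The processes $\dot A_j$ and $\dot A_j^\circ$ are double integrals of $\dot\psi_j$, $\nabla\dot y$ and $\nabla\dot\nu_j$ against test functions. After a partial integration in $x$, they are therefore averages. Linearizing \eqref{B0} and integrating $\int A_j^\circ\,d\dot L$ by parts shows that $\dot B_j^0$ is an average. Finally, with $B=B_j^0-A_j^\circ$,
\[
\dot L(u)=\dot L(c_j)+\Big[\frac{\dot A_j}{B}\Big]_{c_j}^u
+\int_{c_j}^u\frac{\dot A_jB'-(\dot B_j^0-\dot A_j^\circ)A_j'}{B^2}\,du' ,
\]
which is an average on $[c_j,c_{j+1}]$. The lemma follows by induction.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmF}}]
By Lemma \ref{lemExpand}, $\hat L-L=\dot L+o_P(n^{-1/2})$ uniformly on each cell. Lemmas \ref{lemLinear} and \ref{lemAverage} give the expansion there, and a finite union of Donsker classes is Donsker. Beyond $c_{J+1}$, both $\hat L$ and $L$ are constant, the latter by (D3). The remaining assertions follow by expanding the exponential function.
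\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{thmRates}}]
Let $R_n=(n^{-1}\log n)^{r/(2r+d)}$. All bounds are uniform on $[t_-,t_0]\times\X_0$. With the second bandwidth, \eqref{kernelrate} gives $\|\check M^j-M^j\|_0=O_P(R_n)$ and $\|\check M^j\|_1=O_P(1)$. Write
\[
\int\frac{d\check M^1}{\check H}-\int\frac{dM^1}{H}
=\int\Big(\frac1{\check H}-\frac1H\Big)d\check M^1+\int\frac{d(\check M^1-M^1)}{H},
\]
and integrate the last term by parts. This gives $\check Q-Q=O_P(R_n)$.

By Theorem \ref{thmF}, replacing $\hat L$ by $L$ in the definition of $\Delta$ costs $O_P(n^{-1/2})$. By Taylor's formula and Lemma \ref{lemExpand},
\[
Q-\exp\Big\{\hat y+L\Big(\frac{t-\hat m}{\hat s}\Big)\Big\}=D^\top\Delta^0+O_P(\epsilon_n^2),\qquad
\Delta^0=\Big(y-\hat y,\ \log\frac s{\hat s},\ m-\hat m-m\log\frac s{\hat s}\Big)^\top .
\]
Both $\hat D-D$ and $\Delta^0$ are $O_P(\epsilon_n)$, and $\epsilon_n^2+n^{-1/2}=O(R_n)$. Hence $\Delta=\Delta^0+O_P(R_n)$. Substituting this in the definitions of $\check\pi$, $\check s$ and $\check m$ proves the theorem.
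\end{proof}

\begin{proof}[{\sc Proof of the claim in Remark \ref{remDesign}}]
The inequalities are strict, so the list contains admissible designs. For a given design, take the inequalities in the order (D1), (D2) for $j=1,\dots,J$, and (D3). By the induction in Lemma \ref{lemExpand}, the margin of each inequality in (D1) and (D2) is estimated consistently if the earlier inequalities hold.

Suppose (D1) and (D2) hold. The largest residual converges in probability to the essential supremum of $\ve$ on $\{\delta=1,X\in U_J\}$. Since $G^*(c_{J+1},\cdot)<1$ on $U_J$, this limit is below $c_{J+1}$ if and only if (D3) holds.

So each inadmissible term is rejected with probability tending to one. Almost surely, no threshold equals a limiting margin of its term, and some admissible term has all its limiting margins above its threshold. The first such term is selected with probability tending to one.
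\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propInfo}}]
We exhibit submodels with arbitrarily little information, as Chamberlain (1986) did for selection models. Fix $\epsilon\in(0,1)$. Let $S$ be smooth and nonincreasing, with $S(0)=1$, $S=0$ on $[\epsilon,1]$ and $|S'|\le2/\epsilon$. Keep $m$, $s$, $F$ and $G$, and put $p_\theta=(1+\theta)p$,
\[
\Phi_{1,\theta}(w,v)=(1-v)\frac{1+\theta S(v)}{1+\theta},\qquad
\Phi_{0,\theta}(p_\theta,v)=(1-v)\frac{1-p-\theta pS(v)}{1-p_\theta}.
\]
These models satisfy (A1)--(A4) for small $|\theta|$. By \eqref{obs},
\[
dM^1_\theta=(1-G)\{1+\theta S(G)\}\,dQ,\qquad H_\theta=(1-G)\{1-Q-\theta S(G)Q\}.
\]
So the likelihood ratio with respect to $\theta=0$ is $1+\theta\mathsf s$, where
\[
\mathsf s=\delta S(G)-(1-\delta)\frac{Q\{S(G)-(1-G)S'(G)\}}{1-Q}
\]
and $Q$ and $G$ are evaluated at $(Z\,|\,X)$. Since $Q\le cG$ and $Q\le p_u$, the score $\mathsf s$ is bounded uniformly in $\epsilon$. It vanishes unless $G(Z\,|\,X)\le\epsilon$, an event of probability at most $(1+c)\epsilon$. The Fisher information is thus $O(\epsilon)$, while $d\bar p_\theta/d\theta=\bar p$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator would have a normal convolution factor of variance $\bar p^2/E\mathsf s^2$ for every $\epsilon$. No probability law has normal factors of arbitrarily large variance.
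\end{proof}

\begin{proof}[{\sc Proof of Corollary \ref{cor}}]
For fixed $x$, the $2\times2$ minors of $(\nabla\pi,\nabla G^*)$ are analytic in $u$. If \eqref{rank} holds at one point $(u,x^*)$, it therefore holds at $x^*$ for all but isolated $u$, and Theorem \ref{thmId} applies.

Suppose \eqref{rank} holds nowhere. If $\beta=0$, Theorem \ref{thmNonId}(i) applies by compactness. Otherwise $\nabla G^*$ is everywhere parallel to $\beta$, so $G^*(u,\cdot)$ is constant on the level sets of $p$, which are convex. Restrict $G^*$ to a segment joining a minimizer and a maximizer of $p$ in the closure of $\X$. This yields a function $\cG$ as in Theorem \ref{thmNonId}(ii).
\end{proof}

\begin{proof}[{\sc Proof of Proposition \ref{propErr}}]
Under \eqref{cens2}, $\partial_tM^1/q=\Phi_1(F(u),G^*)$ is again positive for $u<\tau_F$ and tends to one at $-\infty$. The proof of Lemma \ref{lemEarly} used nothing else about the censoring. So any second model in the class has $\tilde m=m$, $\tilde s=s$ and $\tilde p=cp$ after normalization. As $u\uparrow\tau_F$,
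\[
\frac{\psi(u,x)}{\psi(u,x')}\to\frac{p(x)}{p(x')}\cdot\frac{\Phi_1(1,G^*(\tau_F,x))}{\Phi_1(1,G^*(\tau_F,x'))}.
\]
The left side and the first factor are common to the two models. Since $\tilde\Phi_1$ is strictly decreasing in $v$, it follows that $\tilde G^*(\tau_F,x)=\tilde G^*(\tau_F,x')$. Now $h(\tau_F,\cdot)=\pi\,\Phi_0(G^*(\tau_F,\cdot))$, and likewise in the second model. Hence
\[
\frac{1-p(x)}{1-p(x')}=\frac{h(\tau_F,x)}{h(\tau_F,x')}=\frac{1-cp(x)}{1-cp(x')}.
\]
This gives $(1-c)\{p(x)-p(x')\}=0$, and so $c=1$.
\end{proof}

\end{document}
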